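# Exact Distributed Optimization with Separable Strongly Convex Costs: The Privacy Budget Depends on the Slater Margin for Two Shared Constraints but Not for One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest privacy budget of an exactly convergent distributed algorithm when the agents share inequality constraints and an eavesdropper reads every message. Following Wang and Nedić, we protect both costs and constraints and require adjacent problems to agree near the optimal solution. We take this agreement to be pointwise on a ball of fixed radius. The costs are bounded, separable and $\mu$-strongly convex, and the constraints are bounded and convex with Slater margin $\gamma$. Fix the numbers of agents and constraints, a small radius, and $0<\delta\le10^{-5}$. On a planar decision set, the optimal $\epsilon$ in $(\epsilon,\delta)$-differential privacy grows like $\ln(1/\mu)$ for one constraint, and like $\ln(1/\mu)+\ln(1/\gamma)$ for two or more. The upper bounds hold in every dimension. The lower bounds hold for smooth data, arbitrary messages and an unlimited number of rounds.

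## I. Introduction

Shared inequality constraints couple the agents in demand response, task allocation and cooperative control. The messages exchanged to meet them can disclose both an agent's cost and its use of resources. Differentially private methods for distributed optimization [2]–[4] generally give up exact convergence or a bounded cumulative budget, and in several settings this conflict is unavoidable [5]–[7]. Those impossibility results allow adjacent problems to have different solutions.

Wang and Nedić [1] avoid this obstacle by requiring adjacent problems to agree near the optimal solution. They give a primal-dual algorithm and state a finite infinite-horizon budget for costs and constraints, without strict convexity. They also argue informally that a private shared constraint makes privacy harder. Their budget contains a constant, introduced just before their Theorem 4, that is not estimated in terms of the problem data. This leaves open what the budget must depend on, and whether constraints carry a cost of their own. We know of no published lower bound under this adjacency.

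We answer both questions for bounded problems with separable $\mu$-strongly convex costs and Slater margin $\gamma$, when adjacent problems agree pointwise on a ball of radius $r$. Our contributions are the following.

1. **One constraint.** For every $\delta>0$ we give an exactly convergent $(\epsilon,\delta)$-private algorithm in which neither the updates nor $\epsilon$ depend on $\gamma$. With the other parameters fixed, $\epsilon=O(1+\ln(1/\mu))$ in every dimension.
2. **Two constraints.** For $r\le10^{-3}$ and $\delta\le10^{-5}$, every exactly convergent algorithm needs $\epsilon=\Omega(\ln(1/\gamma))$ as $\gamma\to0$. This holds with two agents, planar decisions, public quadratic costs, one public linear constraint and one private smooth constraint. For $\delta>0$, our algorithm matches this order for any fixed numbers of agents and constraints.
3. **Curvature.** In the same range of $r$ and $\delta$, a budget $\Omega(\ln(1/\mu))$ is needed even with a single public linear constraint. Hence no finite budget covers all smooth convex problems, nor all strictly feasible problems with two constraints and quadratic costs.

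Several tools come from communication complexity. Rounded cutting planes are due to Vempala, Wang and Woodruff [8]. Recursive planar instances appear in [9], [10], and convex set disjointness is known to become exponentially harder between dimensions one and two [11]. These bounds count all communicated bits, so they do not apply when a whole neighborhood of the solution may be disclosed for free. Our stopping argument adapts the connectivity obstruction of Kushilevitz [12] and its statistical version [13]. We combine the scales by the direct-sum method of [14]. The new ingredients are a rescaling step whose privacy cost does not depend on the scale, and a convex construction in which the location of the protected data depends on every scale.

Sec. II sets up the model. Sec. III gives a cutting-plane subroutine, and Sec. IV presents and analyzes the private algorithm. Sec. V constructs the hard problems, Sec. VI proves the lower bounds, and Sec. VII concludes.

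**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\mathrm{TV}$ for total variation distance. Vector inequalities are componentwise.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $m\ge2$ agents. Agent $i$ has a public nonempty compact convex set $\mathcal X_i\subset\mathbb R^d$ and private functions $f_i:\mathcal X_i\to\mathbb R$ and $g_i:\mathcal X_i\to\mathbb R^P$. The agents solve

$$\min_{x_i\in\mathcal X_i}\ J(x)\triangleq\sum_{i=1}^m f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^m g_i(x_i)\le0.\tag{1}$$

**Assumption 1.** For given $\mu,\gamma\in(0,1]$:

- (a) each $f_i$ is continuous and $\mu$-strongly convex, with values in $[0,1]$;
- (b) each component of $g_i$ is continuous and convex, with values in $[-1,1]$;
- (c) some $\hat x\in\prod_i\mathcal X_i$ satisfies $\sum_i g_i(\hat x_i)\le-\gamma\mathbf 1$.

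We denote this class by $\mathcal C_P(\mu,\gamma)$. Each problem in it has a unique solution $x^*$, with value $J^*$, and every feasible $x$ satisfies

$$J(x)\ge J^*+\tfrac\mu2\|x-x^*\|^2.\tag{2}$$

### B. Distributed Algorithms

The agents have independent private random seeds and may also use a public seed. They broadcast in a fixed cyclic order. A message is any measurable function of the sender's data, its seed, the public seed and the earlier messages, with values in a standard Borel space. Agent $i$ computes its iterate $x_i^k$ from the same information after $k$ messages, and need not disclose it.

The *observation* $\mathcal O$ consists of the public seed and the whole infinite sequence of messages. An algorithm is *exact* on a class if $x^k\to x^*$ almost surely for every problem in the class.

Since the eavesdropper sees every message, this model covers algorithms on any communication graph. Conversely, broadcasts can be relayed over any connected graph without further disclosure.

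### C. On Differential Privacy

Fix $r\in(0,1]$.

**Definition 1** (adapted from [1]). Problems $\mathcal P$ and $\mathcal P'$ are *adjacent* if they differ only in the data of one agent $i$, and $(f_i,g_i)=(f_i',g_i')$ on $\mathcal X_i\cap B(x_i^*,r)$, where $x^*$ solves $\mathcal P$.

By convexity, $x^*$ then also solves $\mathcal P'$, so the relation is symmetric.

**Definition 2.** An algorithm is *$(\epsilon,\delta)$-private* on a class if, for all adjacent $\mathcal P,\mathcal P'$ in the class and all measurable sets $E$,

$$\mathbb P_{\mathcal P}[\mathcal O\in E]\le e^\epsilon\,\mathbb P_{\mathcal P'}[\mathcal O\in E]+\delta.\tag{3}$$

**Remark 1.** Definition 1 differs from the printed definition in [1] in two ways. First, [1] lets the radius depend on the pair. Fixing it strengthens our lower bounds and is needed for our upper bounds. Second, [1] compares the functions at any two points $v,v'$ of the ball, which forces them to be constant there. An agent with such convex data has one point that minimizes all its functions, and it can use only their values at that point. We therefore use the pointwise reading $v=v'$.

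## III. A Distributed Cutting-Plane Method

Our algorithm uses a nonprivate subroutine with short messages. It is the shallow-cut ellipsoid method [15], with cuts rounded as in [8], applied to allocations instead of decisions.

An *allocation* is a vector $w=(y_i,z_i)_{i=1}^m\in\mathbb R^D$, where $D=m(P+1)$. Its *value* is $\sum_iy_i$. Agent $i$ *can meet* $w$ if $f_i(x)\le y_i$ and $g_i(x)\le z_i$ for some $x\in\mathcal X_i$. The allocations that it can meet form a closed convex set.

Fix a $1/(2D)$-net of the unit sphere with at most $(1+4D)^D$ points. Encode its points by strings of $L=\lceil D\log_2(5D)\rceil$ bits, and let all remaining strings mean "no objection."

---

**Algorithm 1: Ellipsoid method with rounded cuts**

Start from the ball $B(0,2\sqrt D)$. In each step, use public affine coordinates $\xi$ in which the current ellipsoid is the unit ball, and let $w$ be its center.

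1. An agent that cannot meet $w$ finds a unit vector $a$ with $a^T\xi\le0$ on all allocations that it can meet, and sends the nearest net point. The other agents send "no objection."
2. If someone objects, let $a$ be the first net point sent. Otherwise, if a component of $\sum_iz_i$ is nonnegative at $w$, let $a$ be the normalized $\xi$-gradient of the first such component. Otherwise *accept* $w$, and let $a$ be the normalized $\xi$-gradient of the value.
3. Replace the ellipsoid by
$$\Big\{\xi:\ \|\xi\|^2+\tfrac1{D+2}(a^T\xi+1)\big(a^T\xi-\tfrac1{2D}\big)\le1\Big\}.$$

---

**Lemma 1.** Consider (1) with continuous convex data, $0\le f_i\le1$, and Slater margin $\gamma\le1$. Suppose that $\|g_i(x_i)\|_\infty\le1$ at every feasible $x$. For each $\eta\in(0,1]$, Algorithm 1 accepts an allocation of value at most $J^*+\eta$ within

$$K(\eta,\gamma)\triangleq\Big\lceil16D^2\ln\frac{16m^2\sqrt D}{\eta\gamma}\Big\rceil+1$$

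steps.

*Proof.* The new ellipsoid contains $\{\|\xi\|\le1,\ a^T\xi\le1/(2D)\}$. Put $s=1/(D+2)$. Completing the square bounds the squared volume ratio by

$$\frac{(1+s/(2D)+s^2/4)^D}{1+s}\le e^{-s/2+s^2(D+2)/4}=e^{-s/4}.$$

Each step therefore multiplies the volume by at most $e^{-1/(16D)}$.

Let $\theta=\eta/(2m)$ and $h=\theta\gamma/(2m)$, and define

$$w_i^\theta=(1-\theta)(f_i,g_i)(x_i^*)+\theta(f_i,g_i)(\hat x_i).$$

The cube $w^\theta+[0,h]^D$ lies in the initial ball. Each of its points can be met by all agents, has $\sum_iz_i<0$, and has value at most $J^*+\eta$. Rounding changes $a^T\xi$ by at most $1/(2D)$ on the unit ball. Thus no point of the cube is removed before an allocation of value at most $J^*+\eta$ is accepted.

If this has not happened in $K$ steps, then $h^D\le(4\sqrt D)^De^{-K/(16D)}$. This fails for $K=K(\eta,\gamma)$. ∎

## IV. A Private Algorithm with Exact Convergence

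The agents first locate the solution to within $r/8$. They then use only data on which adjacent problems agree. To protect the first phase, each agent becomes a *decoy* with small probability and sends random bits, in the spirit of randomized response [16].

For $P=1$, they begin by rescaling the constraint. Define

$$\beta_i=\min g_i,\qquad S=-\sum_i\beta_i>0,\qquad G_i(y)=\min\{g_i(x):x\in\mathcal X_i,\ f_i(x)\le y\},$$

with $\min\emptyset=+\infty$. The function $G_i$ is convex and nonincreasing, and equals $\beta_i$ on $[1,\infty)$. The agents reveal digits of the $\beta_i$ until they know $S$ within a factor of two. This can take arbitrarily many rounds, so a decoy uses $G_i$ to guess the digit at which an adjacent input would begin to differ.

---

**Algorithm 2: Private constrained optimization with exact convergence**

Set $\eta=\mu r^2/128$ and $q=\delta/(2m)$. Set $\gamma_0=1/2$ if $P=1$ and $\gamma_0=\gamma$ otherwise, and let $K=K(\eta,\gamma_0)$.

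**a) Decoys.** Each agent privately becomes a decoy with probability $q$. If $P=1$, a decoy draws $\bar y_i$ uniformly from $[0,2]$ and sets $\chi_i=2(G_i(\bar y_i)-\beta_i)/(\eta\delta)$. The other agents set $\chi_i=0$.

**b) Rescaling.** If $P\ge2$, put $\hat g_i=g_i$ and go to c). Otherwise draw a public $\omega$ uniformly from $[0,1/2)$, and let $\rho_k=2^{2-k}$.

In round $k=1,2,\ldots$, agent $i$ sends the $k$th binary digit of $(\beta_i+1)/4+\omega$ if $\rho_k\ge\chi_i$, and a fair random bit otherwise. Let $v_i^k\in[0,1)$ be the number formed by its first $k$ bits, and put

$$\beta_i^k=4(v_i^k-\omega)-1,\qquad S_k=-\sum_i\beta_i^k.$$

Stop at the first round $k^*$ with $|S_{k^*}|\ge2m\rho_{k^*}$. Raise an alarm if $S_{k^*}<0$. Otherwise put $\hat g_i=(g_i-\beta_i^{k^*})/S_{k^*}-1/m$.

**c) Localization.** Run $K$ steps of Algorithm 1 on $(f_i,\hat g_i)$, with decoys sending uniformly random strings. Let $(\tilde y_i,\tilde z_i)_i$ be an accepted allocation of least value, and put

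$$Y_i=\{x\in\mathcal X_i:f_i(x)\le\tilde y_i,\ \hat g_i(x)\le\tilde z_i\}.$$

From now on, decoys behave like the other agents. Raise an alarm if nothing was accepted or some $Y_i$ is empty. Otherwise agent $i$ sets its iterate to $\tilde x_i=\arg\min_{Y_i}f_i$.

**d) Refinement.** Run Algorithm 1 indefinitely on $(f_i,g_i)$ restricted to $\tilde{\mathcal X}_i=\mathcal X_i\cap B(\tilde x_i,r/2)$. Keep a record value, initially $\sum_i\tilde y_i$. Whenever an accepted allocation lowers the record, agent $i$ moves to the cheapest point of $\tilde{\mathcal X}_i$ that meets it. It raises an alarm if this point is farther than $r/4$ from $\tilde x_i$.

**e) Alarm.** After an alarm, which is broadcast, perform d) on the full sets $\mathcal X_i$, with initial record $+\infty$ and no further alarms.

---

### A. Convergence Analysis

**Theorem 1.** For $r\in(0,1]$ and $\delta\in(0,1)$, Algorithm 2 is exact on $\mathcal C_P(\mu,\gamma)$.

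*Proof.* If the digits in b) were sent forever, $S_k$ would converge. The limit is $S>0$ when all $\chi_i$ vanish. Otherwise some agent eventually sends only random bits, and the limit is almost surely nonzero. Since $\rho_k\to0$, step b) ends almost surely.

If an alarm occurs, Lemma 1 and (2) give $x^k\to x^*$.

Suppose that none occurs. Then $\sum_i\hat g_i$ is a positive multiple of $\sum_ig_i$, so $\tilde x$ is a Slater point of the restricted problem. The iterates in d) are feasible and cost at most the record. By Lemma 1 and (2), applied to the restricted problem, they converge to its solution $\bar x$. Since $\|\bar x_i-\tilde x_i\|\le r/4$, the added ball constraints are inactive at $\bar x$. Hence $\bar x$ is a local minimizer of (1), and $\bar x=x^*$. ∎

**Lemma 2.** If there are no decoys, then no alarm occurs and $\emptyset\ne Y_i\subset B(x_i^*,r/8)$ for all $i$. If also $P=1$, then $\rho_{k^*}>S/(4m)$.

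*Proof.* Let $P=1$. Truthful digits give $S\le S_k<S+m\rho_k$, so $S>S_{k^*}/2>0$. If $k^*>1$, then $S\le S_{k^*-1}<4m\rho_{k^*}$. For $k^*=1$, the bound on $\rho_{k^*}$ follows from $S\le m$.

Since $\sum_i\hat g_i=\sum_ig_i/S_{k^*}$, the rescaled problem has Slater margin at least $1/2$. At a feasible point, the numbers $\hat g_i+1/m$ are nonnegative and sum to at most one, so $|\hat g_i|\le1$.

Thus Lemma 1 applies in c) for every $P$, and gives $\sum_i\tilde y_i\le J^*+\eta$. Each $Y_i$ is nonempty because nobody objected. All points of $\prod_iY_i$ and all later iterates are feasible and cost at most $J^*+\eta$. By (2), they lie within $\sqrt{2\eta/\mu}=r/8$ of $x^*$. They are therefore within $r/4$ of $\tilde x$, and no alarm occurs. ∎

### B. Differential-Privacy Analysis

The next lemma shows that an agent can guess the relevant scale from its own data.

**Lemma 3.** Let $P=1$, and let $\mathcal P,\mathcal P'$ be adjacent problems that differ at agent $i$. Put $y^*=f_i(x_i^*)$. For every $y\in[y^*,y^*+\eta]$,

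$$\eta\,|\beta_i-\beta_i'|\ \le\ G_i'(y)-\beta_i'\ \le\ S/\eta,\tag{4}$$

where primes refer to $\mathcal P'$ and $S$ refers to $\mathcal P$.

*Proof.* First take $y\in[y^*,y^*+2\eta]$, and let $x$ attain $G_i(y)$. Then $g_i(x)\le g_i(x_i^*)$. Replacing $x_i^*$ by $x$ thus gives a feasible point of cost at most $J^*+2\eta$. By (2), $x\in B(x_i^*,r)$, so $G_i'(y)\le G_i(y)$. By symmetry, $G_i=G_i'$ on this interval.

Now take $y\in[y^*,y^*+\eta]$, and put $s=G_i(y)-\beta_i$ and $s'=G_i'(y)-\beta_i'$. Convexity and $G_i(y+1)=\beta_i$ give

$$\eta s\le G_i(y)-G_i(y+\eta)=G_i'(y)-G_i'(y+\eta)\le s'.$$

Likewise $\eta s'\le s$. Hence $|\beta_i-\beta_i'|=|s-s'|\le s'/\eta$. Finally, feasibility of $x^*$ gives $s\le g_i(x_i^*)-\beta_i\le S$, so $s'\le S/\eta$. ∎

**Theorem 2.** For $r\in(0,1]$ and $\delta\in(0,1)$, Algorithm 2 is $(\epsilon,\delta)$-private on $\mathcal C_P(\mu,\gamma)$ with

$$\epsilon=KL\ln2+\ln\frac{64m^2}{\eta^3\delta^2}=O\Big(D^3\ln D\,\ln\frac{D}{\mu r\gamma_0}+\ln\frac1\delta\Big).\tag{5}$$

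For $P=1$, neither the algorithm nor $\epsilon$ depends on $\gamma$.

*Proof.* Let $\mathcal P,\mathcal P'$ differ at agent $i$, and let $P=1$. Without decoys, the observation under $\mathcal P$ is a function $o(\omega)$ of $\omega$. We bound from below the probability that $\mathcal P'$ produces this same observation.

Put $\Delta=|\beta_i-\beta_i'|$. Call $\omega$ *good* if the truthful digits of agent $i$ agree in the two problems at all rounds with $\rho_k\ge2\Delta/\delta$. The random shift makes the first $k$ digits differ with probability at most $\Delta/\rho_k$. So $\omega$ is good with probability at least $1-\delta/2$.

Fix a good $\omega$. Under $\mathcal P'$, with probability $(1-q)^{m-1}q\eta/2$, agent $i$ is the only decoy and $\bar y_i\in[y^*,y^*+\eta]$. In that case (4) gives

$$2\Delta/\delta\le\chi_i\le2S/(\eta^2\delta).$$

By the left inequality, its truthful digits agree with $o(\omega)$. By the right inequality and Lemma 2, it sends at most $\log_2(16m/(\eta^2\delta))$ random digits up to round $k^*$. It then sends $KL$ random bits in c). All these bits agree with $o(\omega)$ with probability at least $2^{-KL}\eta^2\delta/(16m)$. The other agents then also send the same messages as in $o(\omega)$.

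We claim that the agreement continues forever. The sets $Y_i$ and $Y_i'$ coincide inside $B(x_i^*,r)$, and $Y_i$ is a nonempty subset of $B(x_i^*,r/8)$. Since $Y_i'$ is convex, it follows that $Y_i'=Y_i$, and hence $\tilde x_i'=\tilde x_i$. Also $\tilde{\mathcal X}_i\subset B(x_i^*,r)$, so step d) has identical inputs in both problems. It raises no alarm under $\mathcal P$, and therefore none under $\mathcal P'$. This proves the claim.

For a measurable set $E$, put $\pi_E=\mathbb P[\omega\text{ is good and }o(\omega)\in E]$. With $\epsilon$ as in (5), we have shown that

$$\mathbb P_{\mathcal P'}[\mathcal O\in E]\ge e^{-\epsilon}(1-q)^{m-1}\pi_E.$$

On the other hand, $\mathbb P_{\mathcal P}[\mathcal O\in E]\le mq+\delta/2+(1-q)^m\pi_E$. These two bounds give (3).

For $P\ge2$, the same argument applies with $\omega$, $\bar y_i$ and the digits omitted. ∎

## V. Two Families of Hard Problems

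From now on, $\mathcal X_i=[-3,3]\times[0,1]$, $x_i=(u_i,p_i)$, and $r\le10^{-3}$.

Informally, agent 1 holds a convex curve and agent 2 a concave one. The curves touch at a point whose address has one letter for each of $N$ scales. The parity of the address decides whether the solution has $p_i\approx0$ or $p_i\approx1$. Adjacency protects the data on the opposite side, and every scale affects which side that is.

### A. Letters, States and Moves

There are ten *letters* $c$. Each has a position $a_c$ and an affine function $\ell_c(u)$.

| $c$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $a_c$ | $-2$ | $-1$ | $-1$ | $0$ | $0$ | $0$ | $0$ | $1$ | $1$ | $2$ |
| $\ell_c$ | $0$ | $3u+4$ | $-3u-4$ | $3u+1$ | $-3u-1$ | $1-3u$ | $3u-1$ | $4-3u$ | $3u-4$ | $0$ |

Each letter has a *reflection* $\bar c$, with $a_{\bar c}=a_c$ and $\ell_{\bar c}=-\ell_c$. The following nine edges form a tree on the letters:

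$$\{1,2\},\{3,4\},\{3,7\},\{5,9\},\{6,9\},\{8,10\};\qquad\{1,4\},\{3,9\},\{6,10\}.$$

The first six join positions of different parity. We call them *odd*, and note that they cover all ten letters.

Substitution shows that $\ell_c(a_c)-\ell_{c'}(a_c)\ge1$ for both orientations of every edge $\{c,c'\}$. Hence

$$\ell_{c'}(u)\le\ell_c(u)-1+6|u-a_c|.\tag{6}$$

A *state* is an edge $e$ or a pair $(e,c)$ with $c\in e$. Both letters of $e$ are *open* in the state $e$, and only $c$ is open in $(e,c)$. States are joined by two kinds of moves:

- a *1-move* joins $e$ and $(e,c)$;
- a *0-move* joins $(e,c)$ and $(e',c)$ for $e\ne e'$.

There are $18+10=28$ moves, and they connect all states. In each move, the letter $c$ is open at both ends.

### B. The Functions

Let $\alpha=2^{-14}$ and $I=[-\frac1{400},1+\frac1{400}]$. For a sequence of states $\sigma$ and a parity $\pi\in\{0,1\}$, we define $\Phi_\sigma^\pi$ on $\mathbb R\times I$ recursively. For the empty sequence, $\Phi^\pi(u,p)=|p-\pi|$.

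For $\sigma=(\sigma_1,\sigma')$, put

$$H_c(u,p)=\ell_c(u)+\alpha^2\,\Phi_{\sigma'}^{\pi+a_c}\Big(\frac{u-a_c}\alpha,\,p\Big),$$

$$V_c(u,p)=\ell_c(u)+12\Big(|u-a_c|-\frac1{40}-10p\Big),\qquad R(u)=200(|u|-3),$$

where parities are added modulo 2. With $e=\{c,c'\}$, let

$$\Phi_\sigma^\pi=\begin{cases}\max\{R,H_c,H_{c'}\},&\sigma_1=e,\\ \max\{R,H_c,H_{c'},V_c\},&\sigma_1=(e,c).\end{cases}\tag{7}$$

For a word $\mathbf c=(c_1,\mathbf c')$ of letters, define

$$a_{\mathbf c}=a_{c_1}+\alpha a_{\mathbf c'},\qquad\ell_{\mathbf c}(u)=\ell_{c_1}(u)+\alpha^2\ell_{\mathbf c'}\big((u-a_{c_1})/\alpha\big).$$

Both are zero for the empty word. By induction, $|a_{\mathbf c}|\le2+3\alpha$ and the slope of $\ell_{\mathbf c}$ lies in $[-4,4]$. Reflecting every letter preserves $a_{\mathbf c}$ and negates $\ell_{\mathbf c}$.

A word is *open* in $\sigma$ if each $c_k$ is open in $\sigma_k$. Two sequences $\sigma^{(1)},\sigma^{(2)}$ of length $N$ are *matched with side $t$* if some word $\mathbf c$ is open in $\sigma^{(1)}$, its reflection is open in $\sigma^{(2)}$, and $t=\sum_ka_{c_k}\bmod2$.

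The properties of $\Phi$ that we need are proved in Lemma 6 in the Appendix.

### C. The Problems

Put $\kappa=\alpha^{2N}$ and $h=10^{-7}\kappa$. Take a fixed smooth symmetric probability density on the unit disk, rescale it to radius $h$, and let $\varphi_\sigma$ be its convolution with $\Phi_\sigma^0$. By Lemma 6(a), $\varphi_\sigma$ is smooth and convex near $\mathcal X_i$, and

$$\Phi_\sigma^0\le\varphi_\sigma\le\Phi_\sigma^0+240h.$$

Its values and gradient are $O(1)$, and its Hessian is $O(1/h)$, with absolute constants.

For a matched pair, put

$$\psi_1(x_1)=\varphi_{\sigma^{(1)}}(x_1)+4u_1,\qquad\psi_2(x_2)=\varphi_{\sigma^{(2)}}(x_2)-4u_2.$$

Let $\theta=b_0h$. We choose the absolute constant $b_0\in(0,1]$ so small that the functions below have the ranges in Assumption 1, and have gradients and Hessians of norm at most one.

**Family I** ($P\ge2$, public costs):

$$f_i=\tfrac1{10}\|x_i\|^2,\quad g_1=\big(\theta(\psi_1-500h),\,-u_1/3\big),\quad g_2=\big(\theta(\psi_2-500h),\,u_2/3\big).$$

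**Family II** ($P\ge1$, public constraint):

$$f_i=\tfrac12+\theta(\psi_i+h\|x_i\|^2),\quad g_1=-u_1/3,\quad g_2=u_2/3.$$

Any further agents have cost $\|x_i\|^2/10$ and contribute zero to these constraints. In any further constraints, every agent contributes the constant $-1/m$.

**Lemma 4.** Family I lies in $\mathcal C_P(1/5,\theta h)$, and Family II lies in $\mathcal C_P(\theta h,1)$. In either family:

- (a) a pair matched with side $t$ has $|p_i^*-t|\le10^{-4}$ for $i=1,2$;
- (b) two pairs matched with side $t$ give adjacent problems if they differ only in one agent's sequence, and each changed entry differs by a $t$-move.

*Proof.* Let $\mathbf c$ be the matching word and $\Psi=\psi_1+\psi_2$. For $u_2\le u_1$, Lemma 6(b) gives

$$\Psi\ge\ell_{\mathbf c}(u_1)-\ell_{\mathbf c}(u_2)+4(u_1-u_2)+\kappa\sum_{i=1}^2|p_i-t|\ge\kappa\sum_{i=1}^2|p_i-t|.\tag{8}$$

Let $x_1^\circ=(a_{\mathbf c},t)$ and $x_2^\circ=(a_{\mathbf c}-h,t)$. The equality case of Lemma 6(b) gives

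$$\Psi(x^\circ)\le480h+200h+4h<700h.$$

In Family I, $x^\circ$ therefore has slack at least $\min\{300\theta h,h/3\}\ge\theta h$. Every feasible point has $u_2\le u_1$ and $\Psi\le1000h$.

In Family II, $(u_1,u_2)=(3,0)$ has slack one, and the costs are $\theta h$-strongly convex. Comparison with $x^\circ$ gives $\Psi(x^*)\le700h+20h$.

In both cases (8) proves (a). The ball $B(x_i^*,r+h)$ then lies in the strip $|p-t|\le1/400$, so (b) follows from Lemma 6(c). ∎

## VI. Lower Bounds on the Privacy Budget

The lower bounds need much less than exact convergence. It suffices that every problem in the family satisfies

$$\liminf_{k\to\infty}\mathbb P\big[\|x_1^k-x_1^*\|\le1/3\big]\ge0.9.\tag{9}$$

Take $N=2n$, and divide each sequence into $n$ blocks of two states. A *block state* is a pair of states of which at least one is an odd edge. A *block move* makes a move in one entry while the other entry stays at an odd edge. There are $2\cdot28\cdot6=336$ block moves. They connect all block states, since the two entries can be moved to a fixed odd edge one after the other.

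A *test* consists of an agent $i\in\{1,2\}$, called the *mover*, a block move, and a parity $\pi$. There are $1344$ tests. Each test assigns block states to the two agents as follows.

- The mover holds one of the two ends of the block move, which we label $+1$ and $-1$.
- Take the letter that is open at both ends of the move, and the letter of the stationary odd edge that makes the two positions sum to $\pi$ modulo 2. The other agent holds a fixed pair of odd edges that contain the reflections of these letters, in the corresponding entries.

Tests $T=(T_1,\ldots,T_n)$ and signs $U\in\{\pm1\}^n$ thus determine a matched pair. Its side is $t(T)=\sum_j\pi_j\bmod2$, whatever the signs are.

Call block $j$ *protected* if its move is a $t(T)$-move. By Lemma 4(b), changing the signs of any set of protected blocks with the same mover gives an adjacent problem.

With $U$ uniform, let $d_j(T)$ be the total variation distance between the laws of $\mathcal O$ given $U_j=1$ and given $U_j=-1$.

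**Lemma 5.** Suppose that (9) holds. Fix $j$ and all tests except $T_j$. Then the sum of $d_j(T)$ over the choices of $T_j$ that make block $j$ protected is at least $1/12$.

*Proof.* Treat each sign $U_l$, $l\ne j$, as part of its mover's private seed. This gives an algorithm whose inputs are the states $a$ and $b$ of agents 1 and 2 in block $j$. Denote its law by $\mathbb P_{ab}$. For each mover and each block move, exactly one parity makes block $j$ protected.

We use the standard product structure of transcripts [14]. Given the past messages, the private seeds remain independent, and the law of the next message depends on no input except the sender's. Take densities with respect to the average of these laws over the sender's finitely many inputs. The first $k$ messages then have density $A_a^kB_b^k$ with respect to a common measure $Q$.

The factors start at one. A message from agent 1 changes only the factors $A$, a message from agent 2 changes only the factors $B$, and other messages change neither. For fixed $a$, the joint law of agent 1's seed and the first $k$ messages also depends on $b$ only through the factor $B_b^k$.

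Let $\tau$ be the first $k$ at which

$$\max_aA_a^k>2\min_aA_a^k\quad\text{or}\quad\max_bB_b^k>2\min_bB_b^k.$$

*The time $\tau$ is often finite.* Choose an end $a_0$ of a block move of agent 1. Let $b_1,b_2$ be the states assigned to agent 2 for the two parities. The resulting problems have opposite sides $t_1\ne t_2$.

Let $E_k$ be the event $|p_1^k-t_1|<1/2$. On $\{\tau>k\}$ we have $B_{b_1}^k\le2B_{b_2}^k$, so

$$\mathbb P_{a_0b_1}[\tau>k]\le\mathbb P_{a_0b_1}[E_k^c]+2\,\mathbb P_{a_0b_2}[E_k].$$

By (9) and Lemma 4(a), it follows that $\mathbb P_{a_0b_1}[\tau<\infty]\ge0.7$.

*Some protected test leaks at time $\tau$.* Suppose that agent 1 sends message $\tau$. The factors $B^\tau$ are then still within a factor of two of one another. For each block move $\{a,a'\}$, let $b(a,a')$ be agent 2's state in the corresponding protected test. Since the block moves connect all block states,

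$$\sum_{\{a,a'\}}|A_a^\tau-A_{a'}^\tau|\,B_{b(a,a')}^\tau\ge(\max A^\tau-\min A^\tau)\min B^\tau\ge\tfrac14A_{a_0}^\tau B_{b_1}^\tau.$$

If agent 2 sends message $\tau$, the same bound holds for the sum over its moves.

Integrate over $\{\tau<\infty\}$ with respect to $Q$. Stopping the observation cannot increase total variation, so $2\sum d_j(T)\ge0.7/4$. Since $0.7/8>1/12$, the lemma follows. ∎

**Theorem 3.** Let $r\le10^{-3}$, $0\le\delta\le10^{-5}$ and $N=2n$. If an algorithm satisfies (9) and is $(\epsilon,\delta)$-private on Family I, or on Family II, then

$$\epsilon\ge10^{-10}n-13.$$

*Proof.* Put $c_0=1/(12\cdot1344)$. For independent uniform tests, Lemma 5 gives

$$\mathbb E\sum_{j\text{ protected}}d_j(T)\ge c_0n.$$

We can therefore fix $T$ and a set $\mathcal J$ of protected blocks with a common mover such that $\sum_{j\in\mathcal J}d_j(T)\ge c_0n/2$.

For $j\in\mathcal J$, choose a guess $\zeta_j(\mathcal O)\in\{\pm1\}$ with $\mathbb E[\zeta_j(\mathcal O)U_j]=d_j(T)$. The score

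$$Z(\mathcal O,U)=\sum_{j\in\mathcal J}\zeta_j(\mathcal O)U_j$$

is at most $n$ and has mean at least $c_0n/2$. Hence $\mathbb P[Z(\mathcal O,U)\ge c_0n/4]\ge c_0/4$.

Obtain $U'$ from $U$ by resampling the signs in $\mathcal J$, and let $\mathcal O'$ be an observation for $(T,U')$. It is independent of $(U_j)_{j\in\mathcal J}$, so Hoeffding's inequality gives

$$\mathbb P[Z(\mathcal O',U)\ge c_0n/4]\le e^{-c_0^2n/32}.$$

The problems $(T,U)$ and $(T,U')$ are always adjacent. Applying (3) for each $(U,U')$ and averaging yields

$$c_0/4\le e^{\epsilon-c_0^2n/32}+\delta.$$

The result follows from $c_0/4-10^{-5}>e^{-13}$ and $c_0^2/32>10^{-10}$. ∎

We can now state the main result. Let $\epsilon_P^*(\mu,\gamma)$ be the infimum of those $\epsilon\ge0$ for which some algorithm is exact and $(\epsilon,\delta)$-private on $\mathcal C_P(\mu,\gamma)$.

**Theorem 4.** Fix $m\ge2$, $P\ge1$, $\mathcal X_i=[-3,3]\times[0,1]$, $0<r\le10^{-3}$ and $0<\delta\le10^{-5}$. There are an absolute constant $c>0$ and a constant $C=C(m,P,r,\delta)$ such that, for all $\mu\in(0,1/5]$ and $\gamma\in(0,1]$,

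$$c\Lambda-C\le\epsilon_P^*(\mu,\gamma)\le C\Lambda,\qquad\Lambda=\begin{cases}\ln(1/\mu),&P=1,\\ \ln(1/\mu)+\ln(1/\gamma),&P\ge2.\end{cases}$$

*Proof.* Theorems 1 and 2 give the upper bound.

For the lower bound, note that $\theta h=10^{-14}b_02^{-112n}$. Take the largest $n\ge1$ with $\theta h\ge\mu$. Then Family II lies in $\mathcal C_P(\mu,\gamma)$, and Theorem 3 gives $\epsilon_P^*\ge2c\ln(1/\mu)-C$. If no such $n$ exists, this bound is trivial for large enough $C$.

For $P\ge2$, Family I gives $\epsilon_P^*\ge2c\ln(1/\gamma)-C$ in the same way. Averaging the two bounds completes the proof. ∎

**Remark 2.** Both families satisfy Assumptions 1 and 2 and the Slater condition of [1], with its outer function $F$ equal to the identity. Theorem 3 includes the case $\delta=0$. Under Definitions 1 and 2, a finite budget of the kind stated in [1, Theorem 4] therefore cannot hold uniformly over the problems admitted there, for any exact algorithm. This remains true when the values, gradients and Hessians of all functions are bounded by one.

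**Remark 3.** Theorem 4 determines orders of growth only, and its constants are far apart. We do not determine the dependence on $m$ and $P$, or prove lower bounds for larger $r$ and $\delta$. The upper bounds assume separable costs and exact solution of local convex subproblems, and they do not give small values of $\epsilon$.

## VII. Conclusions

We have determined how the budget of exact private optimization depends on curvature and on the Slater margin. The result covers bounded separable problems on a planar decision set, with a small fixed adjacency radius and a small fixed $\delta>0$. A single constraint can be rescaled privately, so its Slater margin does not enter the budget. Two constraints can force the agents to disclose protected information at a constant fraction of the scales, and the budget then grows logarithmically in the inverse margin. Weak curvature has the same effect with one constraint. The optimal dependence on the numbers of agents and constraints, and upper bounds for non-separable objectives, remain open.

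## Appendix

**Lemma 6.** For every sequence $\sigma$ of $N$ states and each $\pi\in\{0,1\}$:

- (a) $\Phi_\sigma^\pi$ is convex, $200$-Lipschitz in $u$ and $120$-Lipschitz in $p$, and $|\Phi_\sigma^\pi|\le200(|u|+1)$.
- (b) If $\mathbf c$ is open in $\sigma$ and $t=\pi+\sum_ka_{c_k}\bmod2$, then
$$\Phi_\sigma^\pi(u,p)\ge\ell_{\mathbf c}(u)+\alpha^{2N}|p-t|,$$
with equality at $(a_{\mathbf c},t)$.
- (c) Let $t\in\{0,1\}$. If each entry of $\tilde\sigma$ equals that of $\sigma$ or differs from it by a $t$-move, then $\Phi_{\tilde\sigma}^\pi=\Phi_\sigma^\pi$ on the strip $|p-t|\le1/400$.

*Proof.* We use induction on $N$, for both parities at once. The case $N=0$ is immediate.

(a) Convexity and the Lipschitz bounds follow from (7), since $3+200\alpha\le200$. The induction hypothesis gives

$$|H_c-\ell_c|\le200\alpha(|u|+3)\le(|u|+3)/70.$$

In particular,

$$|H_c-\ell_c|\le0.1\quad\text{for }|u|\le4.\tag{10}$$

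On $\mathbb R\times I$ we have $|H_c|\le4|u|+5$ and $V_c\le15|u|+28$. These imply the bound on $|\Phi_\sigma^\pi|$. They also show that

$$\Phi_\sigma^\pi=R\quad\text{for }|u|\ge4,\tag{11}$$

because $R\ge50|u|$ there.

(b) Let $c=c_1$. By the induction hypothesis, $H_c$ satisfies the claimed inequality, with equality at $(a_{\mathbf c},t)$. It remains to check that $H_c$ attains the maximum in (7) at that point.

There $|u-a_c|\le3\alpha$ and $p\ge0$. By (6) and (10),

$$H_{c'}\le\ell_c-0.9+18\alpha,\qquad V_c\le\ell_c-0.3+36\alpha,\qquad R<-190.$$

Since $\ell_c\ge-1-9\alpha$ at this point, all three are smaller than $\ell_c-0.1\le H_c$.

(c) By the induction hypothesis, for every letter $c$ the functions $H_c$ of the two sequences agree on the strip. By (11), we may assume $|u|\le4$. Put $y=|u-a_c|\le6$, where $c$ is the letter of the move in the first entry. If that entry is unchanged, there is nothing more to prove.

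Let $t=1$. On the strip, $V_c\le\ell_c+12(6-9)<H_c$. So the states $e$ and $(e,c)$ give the same function.

Let $t=0$, and let $c'$ be any neighbor of $c$ in the tree. If $y\le0.1$, then (6) and (10) give $H_{c'}\le\ell_c-0.3<H_c$. If $y\ge0.1$, then on the strip

$$V_c\ge\ell_c+12\big(y-\tfrac1{20}\big)\ge\ell_c+6y\ge H_{c'}.$$

So every state $(e,c)$ gives $\max\{R,H_c,V_c\}$ on the strip, whatever $e$ is. ∎
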